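# Learning Stress Intensity Factors with Singularity Enriched Physics Informed Neural Networks: A Sharp Consistency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singularity enriched physics informed neural networks (SEPINNs) approximate the solution of a Poisson problem on a polygon by a neural network plus a multiple of a cut-off singular function. The multiple is trained with the network and is read as the stress intensity factor. We ask whether it converges to that factor, and answer the question for tanh networks with one hidden layer. For the $C^2$ cut-off function of the original method, any fixed boundary penalty and any smooth source, the coefficient of a near-minimizer of the loss tends to zero as the width $n$ grows, whatever the true factor is. More generally, let the re-entrant angle be $\omega$, let the cut-off be exactly $C^m$, and let the penalty grow like $n^\kappa$ with $0\le\kappa\le 4\pi/\omega+2$. The coefficient converges to the true factor if $m+\kappa/2>2\pi/\omega+3/2$, and to zero if $m+\kappa/2<2\pi/\omega+3/2$. The threshold follows from two-sided bounds on the smallest loss attainable with a given coefficient. These bounds also show why the usual tests with manufactured solutions do not reveal the failure.

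**AMS subject classifications.** 65N12, 41A30, 68T07

## 1. Introduction

Solutions of elliptic boundary value problems are singular at re-entrant corners. The coefficient of the leading singular term, the stress intensity factor, is often the quantity that a computation is meant to deliver. Neural solvers such as physics informed neural networks (PINNs) [17] use smooth ansatz functions, in which this coefficient does not appear.

Hu, Jin and Zhou [8] introduced the singularity enriched PINN (SEPINN) for such problems. They add a cut-off singular function to the network, train its coefficient together with the network parameters, and report the trained value as the stress intensity factor. Related enrichments appear in [7, 15, 19]. The analysis in [8, Section 4] bounds the $L^2$ error of the sum of the two parts, but does not say how the sum is divided between them.

In this work we ask whether the trained coefficient converges to the stress intensity factor. The answer depends on a choice that looks harmless: the smoothness of the cut-off function.

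### 1.1. Problem setting

Let $\Omega\subset\mathbb R^2$ be a bounded simple polygon with exactly one re-entrant vertex, placed at the origin. For some $R_0>0$ and $\omega\in(\pi,2\pi)$, the set $\Omega\cap\{r<R_0\}$ is the sector $0<\theta<\omega$. We assume that every vertex is the endpoint of a ray that meets $\overline\Omega$ nowhere else, as is the case for the L-shaped domain. Put
$$\lambda=\pi/\omega\in(\tfrac12,1),\qquad s=r^\lambda\sin\lambda\theta,\qquad S=\eta(r)s .$$

The cut-off $\eta$ equals $1$ on $[0,R_1]$ and $0$ on $[R_2,\infty)$, where $0<R_1<R_2<R_0$, and its restriction to $[R_1,R_2]$ is $C^\infty$. It has *order* $m$ if $\eta\in C^m\setminus C^{m+1}$, and order $\infty$ if $\eta\in C^\infty$. We assume $m\ge2$. The piecewise quintic cut-off of [8] has order $2$.

For $f\in L^2(\Omega)$, the solution of
$$-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{1.1}$$
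is $u^*=w^*+\gamma^*S$ with $w^*\in H^2(\Omega)$. The stress intensity factor $\gamma^*$ does not depend on $\eta$. SEPINN minimizes
$$\mathcal L_\sigma(w,\gamma)=\|\Delta w+f+\gamma\Delta S\|_{L^2(\Omega)}^2+\sigma\|w\|_{L^2(\partial\Omega)}^2$$
over networks $w$ and scalars $\gamma$. We consider the class
$$\mathcal N_n=\Big\{\sum_{j=1}^nc_j\tanh(a_j\cdot x+b_j):\ a_j\in\mathbb R^2,\ b_j,c_j\in\mathbb R\Big\}.$$
The infimum need not be attained. We therefore call $(\widehat w_n,\widehat\gamma_n)\in\mathcal N_n\times\mathbb R$ a sequence of *near-minimizers* if, for some fixed $K\ge1$,
$$\mathcal L_\sigma(\widehat w_n,\widehat\gamma_n)\le K\Big(\inf_{\mathcal N_n\times\mathbb R}\mathcal L_\sigma+n^{-6}\Big). \tag{1.2}$$

For a given $\gamma$, the network has to approximate
$$u^*-\gamma S=(\gamma^*-\gamma)\,s+\gamma\,(1-\eta)s+(u^*-\gamma^*s). \tag{1.3}$$
Suppose that $f$ is smooth. Unless $\gamma=\gamma^*$, the network must resolve the corner. Unless $\gamma=0$, it must resolve the singularities of $\eta$ on the circles $r=R_1,R_2$. The limit of $\widehat\gamma_n$ is decided by which task is cheaper.

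The earlier results that bear on this question fall into four groups.

- (i) For finite elements, the coefficient of an added singular function can converge slowly [3]. The dual singular function method [1] recovers it by postprocessing.
- (ii) If the boundary condition is built into the network, as in [7], elliptic regularity gives $|\gamma-\gamma^*|\le C\mathcal L_\sigma^{1/2}$. With an $L^2$ penalty the loss controls only the $H^{1/2}$ norm of the error [14], and $\gamma$ is not continuous in that norm.
- (iii) Taylor, Pardo and Muñoz-Matute [19] observed experimentally that a cut-off creates large gradients for which the network must compensate. De Oliveira [15] gave a criterion for a homogeneous enrichment to have finite loss.
- (iv) The closest mathematical work is that of Oskolkov [16] on $L^2$ approximation in a disc by $n$ ridge functions with arbitrary profiles. These perform like polynomials of degree about $n^2$ on harmonic functions, but only like polynomials of degree about $n$ on radial functions; see also [10].

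Oskolkov's two scales are the origin of our threshold. We need them for the loss $\mathcal L_\sigma$, on a nonconvex polygon, for $n$ tanh neurons, and for a singularity along an arc rather than a full circle.

### 1.2. Our contributions

- (i) We bound the smallest loss attainable with a prescribed $\gamma$ from above and below, with matching exponents (Theorem 4.1).
- (ii) We deduce the threshold that separates $\widehat\gamma_n\to\gamma^*$ from $\widehat\gamma_n\to0$ (Theorem 4.2). With the cut-off of [8] and a fixed penalty, $\widehat\gamma_n\to0$ for every angle and every smooth source. Any cut-off of order at least $4$ restores convergence.
- (iii) We show that smooth manufactured solutions give convergence on both sides of the threshold. We also show that with two hidden layers, every value of $\gamma$ is compatible with a superalgebraically small loss (Proposition 4.3).

To our knowledge, these are the first convergence or nonconvergence results for the coefficient trained with the penalized loss.

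Section 2 collects preliminaries. Section 3 treats the corner and the cut-off separately, and Section 4 combines the estimates. Section 5 gives examples, and Section 6 lists what remains open.

## 2. Preliminaries

We write $z=x_1+ix_2$, $e_\phi=(\cos\phi,\sin\phi)$ and
$$\|v\|_\sigma^2=\|\Delta v\|_{L^2(\Omega)}^2+\sigma\|v\|_{L^2(\partial\Omega)}^2 ,$$
so that $\mathcal L_\sigma(w,\gamma)=\|w+\gamma S-u^*\|_\sigma^2$. The constants $c,C>0$ are independent of $n$, $\sigma$ and the network. Constants in upper bounds may depend on a small exponent $\epsilon>0$.

### 2.1. Shallow neural networks

In constructions we allow complex output weights $c_j$. The inner parameters remain real, so real and imaginary parts are networks of the same width. Let $\overline{\mathcal N}_n$ be the closure of these networks in $C^2(\overline\Omega)$.

Choose $b$ at which no derivative of $\tanh$ vanishes, and take divided differences of $\tanh(a\cdot x+b)$ in $a$ at $a=0$. This shows that a single set of $(N+1)^2$ neurons approximates all monomials of degree at most $N$ to any accuracy [13]. Jackson's theorem then gives
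$$\inf_{w\in\mathcal N_n}\|v-w\|_{C^2(\overline\Omega)}\le Cn^{-(k-2)/2}\|v\|_{C^k(\overline\Omega)},\qquad k\ge2. \tag{2.1}$$
We also need a version of this device along complex curves of parameters.

**Lemma 2.1.** *Let $p(\tau,x)=a(\tau)\cdot x+b(\tau)$, where $a,b$ are holomorphic near $\tau=0$ and real at $\tau=0$. Write $\tanh p(\tau,x)=\sum_k\Phi_k(x)\tau^k$. Then every linear combination of $\Phi_0,\dots,\Phi_N$ belongs to $\overline{\mathcal N}_{2N+1}$.*

*Proof.* The function
$$G(\tau,\tau')=\tanh\big(p(\tau,\cdot)+\overline{p(\overline{\tau'},\cdot)}-p(0,\cdot)\big)=\sum_{\alpha,\beta\ge0}G_{\alpha\beta}\tau^\alpha\tau'^\beta$$
is holomorphic near $(0,0)$ with values in $C^2(\overline\Omega)$. We have $G_{k0}=\Phi_k$, and $G(\tau,\bar\tau)$ is a real neuron. For $\tau_j=\varepsilon e^{2\pi ij/(2N+1)}$,
$$\frac1{2N+1}\sum_{j=0}^{2N}\tau_j^{-k}G(\tau_j,\bar\tau_j)=\sum_{\alpha-\beta\equiv k\ (\mathrm{mod}\ 2N+1)}G_{\alpha\beta}\,\varepsilon^{\alpha+\beta-k}.$$
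If $0\le k\le N$, every term other than $(\alpha,\beta)=(k,0)$ has $\alpha+\beta>k$. The sum therefore tends to $\Phi_k$ as $\varepsilon\to0$, and the same neurons serve all $k$. ∎

### 2.2. Singular function representation

We use three classical facts. First, $f\mapsto(w^*,\gamma^*)$ is linear and [5]
$$\|w^*\|_{H^2(\Omega)}+|\gamma^*|\le C\|f\|_{L^2(\Omega)}. \tag{2.2}$$

Second, if $f\in C^\infty(\overline\Omega)$, then for every $k$ [5, Section 5.1]
$$u^*-\gamma^*s=u_k+\sum_j\operatorname{Im}F_j,\qquad u_k\in C^k(\overline\Omega). \tag{2.3}$$
The sum is finite. Each $F_j$ is a multiple of $(z-z_j)^{\mu_j}$ or $(z-z_j)^{\mu_j}\log(z-z_j)$, where $z_j$ is a vertex and $\mu_j>1$. The branch cuts are placed on the exterior rays, so no cut-off functions are needed in (2.3).

Third, every harmonic $H\in H^1(\Omega)$ satisfies [9, Section 5]
$$\|H\|_{H^{1/2}(\Omega)}\le C\|H\|_{L^2(\partial\Omega)}. \tag{2.4}$$

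### 2.3. Ridge functions on a disc

Let $\mathcal R_n$ be the set of sums $\sum_{l=1}^ng_l(x\cdot e_{\phi_l})$ with arbitrary directions and continuous profiles. If $w\in\mathcal N_n$, then $w,\Delta w\in\mathcal R_n$. Every polynomial of degree at most $n$ belongs to $\mathcal R_{n+1}$.

We identify a disc $B$ with $\{|\zeta|<1\}$ by a similarity, and write $\|\cdot\|$ for its $L^2$ norm. Let $U_k$ be the Chebyshev polynomial of the second kind, and define $U_{k,\phi}$ and $Z_{k,j}$ by
$$U_{k,\phi}(\zeta)=\pi^{-1/2}U_k(\zeta\cdot e_\phi)=(k+1)^{-1/2}\sum_{j=0}^ke^{i(k-2j)\phi}Z_{k,j}(\zeta). \tag{2.5}$$
The polynomials $Z_{k,j}$ form an orthonormal basis of $L^2(B)$, and those with $k\le N$ span the polynomials of degree at most $N$. A ridge function with direction $\phi$ is a series in the $U_{k,\phi}$, $k\ge0$ [11, 16].

We write $v_{k,j}$ for the coefficients of $v$, and put $v_k=\sum_jv_{k,j}Z_{k,j}$ and $\Pi_Nv=\sum_{k\le N}v_k$. By (2.5),
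$$v\in\mathcal R_n\quad\Longrightarrow\quad v_{k,j}=\sum_{l=1}^nc_{k,l}\,\xi_l^{\,j},\qquad \xi_l=e^{-2i\phi_l}. \tag{2.6}$$
Also $Z_{k,0}=\overline{Z_{k,k}}=((k+1)/\pi)^{1/2}\bar\zeta^k$. Hence a harmonic $v\in L^2(B)$ has $v_{k,j}=0$ for $0<j<k$.

Finally, for $t>0$ Jackson's theorem gives
$$\|v-\Pi_Nv\|\le CN^{-t}\|v\|_{B^t_{2,\infty}(B)}, \tag{2.7}$$
and the Besov norm is bounded by the $H^t(B)$ norm.

## 3. Approximation of the two singularities

We show that a network of width $n$ resolves the corner down to the scale $n^{-2}$, but the circles only down to the scale $n^{-1}$.

### 3.1. The corner

#### 3.1.1. Lower bound

The first estimate adapts the idea of Oskolkov's lower bound for harmonic functions [16]. It uses a theorem of Halász [6]: for each $n$ there is a polynomial $q$ of degree at most $n$ with $q(0)=1$, $q(1)=0$ and $|q|\le e^{2/n}$ on the unit circle.

**Lemma 3.1.** *Let $f\in L^2(\Omega)$, $w\in\mathcal R_n\cap C^2(\overline\Omega)$, $\gamma\in\mathbb R$ and $\rho=\Delta w+f+\gamma\Delta S$. Then*
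$$|\gamma-\gamma^*|\le C\big(\|\rho\|_{L^2(\Omega)}+n^{2\lambda+1}\|w\|_{L^2(\partial\Omega)}+n^{2\lambda-2}\|f\|_{L^2(\Omega)}\big),$$
*where $C$ depends only on $\Omega$ and $\eta$.*

*Proof.* Let $\tilde w+\tilde\gamma S$ solve (1.1) with source $f-\rho$. By (2.2),
$$|\tilde\gamma-\gamma^*|\le C\|\rho\|_{L^2(\Omega)},\qquad\|\tilde w\|_{H^2(\Omega)}\le C\big(\|f\|_{L^2(\Omega)}+\|\rho\|_{L^2(\Omega)}\big). \tag{3.1}$$
The function $H=w+\gamma S-\tilde w-\tilde\gamma S$ is harmonic and equals $w$ on $\partial\Omega$.

Since $\omega>\pi$, there is a disc $B\subset\Omega\cap\{r<R_1\}$ with $0\in\partial B$. On $B$,
$$w=(\tilde\gamma-\gamma)s+H+\tilde w .$$
Let $z_0$ be the centre of $B$ and put $z=z_0(1-\zeta)$. Then $s=\operatorname{Im}(z_0^\lambda(1-\zeta)^\lambda)$, and the binomial series gives $|s_{k,0}|\ge ck^{-\lambda-3/2}$ for $k\ge1$.

With $\xi_l$ as in (2.6) for $w$, put
$$Q(\xi)=\prod_{l=1}^nq(\xi/\xi_l)=\sum_{j=0}^{n^2}Q_j\xi^j .$$
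Then $Q_0=1$, $\sum_j|Q_j|^2\le e^4$ and $Q(\xi_l)=0$. For $k>n^2$, (2.6) gives $\sum_jQ_jw_{k,j}=0$. The harmonic functions $s$ and $H$ contribute only to the term $j=0$, so
$$|(\tilde\gamma-\gamma)s_{k,0}+H_{k,0}|\le e^2\|\tilde w_k\|,\qquad k>n^2 .$$
Taking $\ell^2$ norms over $k>n^2$ and using (2.7) and (2.4), we get
$$c\,n^{-2\lambda-2}|\tilde\gamma-\gamma|\le C\big(n^{-1}\|w\|_{L^2(\partial\Omega)}+n^{-4}\|\tilde w\|_{H^2(\Omega)}\big).$$
Together with (3.1), this proves the lemma. ∎

#### 3.1.2. Upper bound

Fix any vertex. Similarities preserve $\mathcal N_n$, so in this subsection we may assume that the vertex is $0$, that its exterior ray is the negative imaginary axis, and that
$$\overline\Omega\subset\{|z|\le\tfrac14,\ x_2\ge-M|x_1|\} \tag{3.2}$$
for some $M\ge1$. In particular $|z+it|\ge c(|z|+t)$ for $z\in\overline\Omega$ and $t>0$.

**Lemma 3.2.** *Let $0<2\varepsilon\le t\le1$. There is a network $w$ of width at most $Ct^{-1/2}\log^2(1/\varepsilon)$ with $\|w-(z+it)^{-1}\|_{C^2(\overline\Omega)}\le\varepsilon$.*

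*Proof.* Put $u_1=1+2t/\pi$, $h=tu_1$ and $u_0=(2h/\pi)^{1/2}$. Then $h\asymp t$ and $u_0^2=u_1(u_1-1)$, so $u_1-u_0\ge\frac12$. For complex $u\neq0$, write $v=1/u$ and define
$$\ell(u,x)=vx_1+ix_2+iHv^2,\qquad H=h(1-2x_2/\pi).$$
This function is affine in $x$, and substitution gives
$$\ell(u_0,x)=\frac{x_1}{u_0}+\frac{i\pi}2,\qquad \ell(u_1,x)=\frac{z+it}{u_1}.$$
Thus $\coth\ell=\tanh(\ell-i\pi/2)$ is a real neuron at $u_0$ and has the desired pole at $u_1$. Both points lie in the half strip
$$D=\{\operatorname{Re}u>(h/2)^{1/2},\ |\operatorname{Im}u|<1/(4M)\}.$$

*Step 1: distance to the poles.* Let $x\in\overline\Omega$, $u\in D$ and $|u|\le C_0$. We have the identity
$$\ell=vX+iY,\qquad X=x_1-2H\operatorname{Im}v,\quad Y=x_2+H|v|^2,$$
with $X,Y$ real. Since $\operatorname{Re}v\ge ct^{1/2}$ and $|\operatorname{Im}v|\le Ct^{-1/2}\operatorname{Re}v$,
$$|X|+|Y-\pi j|\le Ct^{-1/2}|\ell-i\pi j|,\qquad j\in\mathbb Z .$$
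From $h|v|^2<2$ and $|x_2|\le\frac14$ we get $-\frac14\le Y\le\frac94+\frac1\pi<\pi-\frac12$. Hence $|Y-\pi j|\ge\frac12$ for $j\ne0$. For $j=0$, (3.2) and $|\operatorname{Im}v|=|v|^2|\operatorname{Im}u|$ give
$$Y+M|X|\ge H|v|^2(1-2M|\operatorname{Im}u|)\ge ct .$$
Therefore $\operatorname{dist}(\ell,i\pi\mathbb Z)\ge ct^{3/2}$. Since $|\nabla_x\ell|\le Ct^{-1/2}$, it follows that
$$\|\coth\ell(u,\cdot)\|_{C^2(\overline\Omega)}\le Ct^{-6}. \tag{3.3}$$

*Step 2: Taylor expansion.* The map $\psi(u)=\sinh\big(2\pi M(u-(h/2)^{1/2})\big)$ sends $D$ conformally onto the right half plane, with $\psi(u_0)\asymp t^{1/2}$ and $\psi(u_1)\asymp1$. Hence
$$\tau=\frac{\psi(u)-\psi(u_0)}{\psi(u)+\psi(u_0)}$$
sends $D$ onto the unit disc. It sends $u_0$ to $0$, and $u_1$ to a point $\tau_1\in(0,1)$ with $1-\tau_1\asymp t^{1/2}$.

On $|\tau|\le(1+\tau_1)/2$ we have $|\psi(u)|\le4\psi(u_0)/(1-\tau_1)\le C$. So $|u|\le C_0$ there, with $C_0$ independent of $t$, and (3.3) applies. By Cauchy's estimates, the Taylor polynomial of degree $N$ of $\coth\ell$ in $\tau$, evaluated at $\tau_1$, differs from $\coth((z+it)/u_1)$ by at most
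$$Ct^{-7}\exp(-cNt^{1/2})$$
in $C^2(\overline\Omega)$. By Lemma 2.1 it lies in $\overline{\mathcal N}_{2N+1}$. We take $N\asymp t^{-1/2}\log(1/\varepsilon)$ with a large enough constant.

*Step 3: the remainder.* The function $u_1^{-1}\coth((z+it)/u_1)-(z+it)^{-1}$ is holomorphic in $|z|<2$ and bounded there uniformly in $t$. Its Taylor polynomial of degree $O(\log(1/\varepsilon))$ is accurate enough, and costs $O(\log^2(1/\varepsilon))$ neurons. ∎

We next place poles on the ray at geometrically decreasing distances, as in the rational approximation of Gopal and Trefethen [4].

**Lemma 3.3.** *Let $F$ be a multiple of $z^\mu$ or $z^\mu\log z$, and let $\nu\in(\frac12,1]$ be such that $|F(z)|\le C|z|^\nu$ near $0$. For $\sigma\ge1$ and $\epsilon>0$,*
$$\inf_{w\in\mathcal N_n}\|\operatorname{Im}F-w\|_\sigma\le C\sigma^{1/2}n^{-2\nu-1+\epsilon}.$$

*Proof.* Cauchy's formula on the slit unit disc gives
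$$F(z)=F_0(z)+\int_0^1\frac{\varphi(t)}{z+it}\,dt,\qquad|\varphi(t)|\le Ct^\nu,$$
with $F_0$ holomorphic in $|z|<1$. Let $h$ be a small power of $2$ and $L=\log(1/h)$.

The integral over $(0,h)$ is harmonic in $\Omega$. Since $\|(z+it)^{-1}\|_{L^2(\partial\Omega)}\le Ct^{-1/2}$, dropping it costs at most $C\sigma^{1/2}h^{\nu+1/2}$ in $\|\cdot\|_\sigma$.

For each dyadic interval $[\delta,2\delta]\subset[h,1]$, the map $t\mapsto(z+it)^{-1}\in C^2(\overline\Omega)$ is holomorphic and $O(h^{-3})$ in a complex $c\delta$-neighbourhood of the interval. Its interpolant at $O(L)$ Chebyshev points therefore has error at most $h^2$. Integrating the interpolants against $\varphi$ approximates the integral over $(h,1)$, with $C^2$ error $O(h^2)$, by a sum
$$\sum_j\frac{c_j}{z+it_j},\qquad t_j\in[h,1],$$
of $O(L^2)$ terms. The bound on the Lebesgue constant gives $\sum_j|c_j|\le CL$.

Apply Lemma 3.2 to each term with $\varepsilon=h^2$, and replace $F_0$ by a Taylor polynomial of degree $O(L)$. The resulting network has width $O(h^{-1/2}L^4)$ and total error $O(\sigma^{1/2}h^{\nu+1/2})$. Take imaginary parts and choose $h\asymp n^{-2}\log^8n$. ∎

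### 3.2. The cut-off function

#### 3.2.1. Lower bound

The lower bounds for radial functions in [10, 16] use rotational symmetry on a whole disc. Only an arc is available here, so we use the rank of a Hankel matrix instead.

**Lemma 3.4.** *If $m<\infty$, then $\|\Delta S-v\|_{L^2(\Omega)}\ge cn^{1/2-m}$ for all $v\in\mathcal R_n$.*

*Proof.* We have
$$g:=\Delta S=G(r)\sin\lambda\theta,\qquad G=r^\lambda\eta''+(2\lambda+1)r^{\lambda-1}\eta' .$$
The function $G$ is piecewise smooth and $C^{m-2}$, and $G^{(m-1)}$ jumps at some $R\in\{R_1,R_2\}$.

Choose a small disc $B\Subset\Omega$ with centre $x_0=Re_{\omega/2}$ and radius $\rho$, and put $\zeta=(x-x_0)/\rho$. The derivatives of $g$ of order $m-1$ are bounded and of bounded variation. Thus $g\in B^{m-1/2}_{2,\infty}(B)$, and (2.7) gives
$$\|g-\Pi_Ng\|\le CN^{1/2-m}. \tag{3.4}$$

Choose a closed interval $I$ centred at $R$ and a smooth $\chi\ge0$, $\chi\not\equiv0$, supported near $\omega/2$. We require $|\zeta|\le\frac1{10}$ at all points $re_\theta$ with $r\in I$ and $\theta\in\operatorname{supp}\chi$. The operator
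$$Tv(r)=\int v(re_\theta)\chi(\theta)\,d\theta$$
is bounded from $L^2(B)$ to $L^2(I)$. We claim that
$$|(Tv_k)^{(m)}(r)|\le Cn^{1/2}k^{m-1/2}\|v_k\|,\qquad v\in\mathcal R_n,\ k\ge1,\ r\in I. \tag{3.5}$$
To prove this, fix $k$ and $r$, and write $\Lambda(v)=(Tv)^{(m)}(r)$ and $\Lambda_j=\Lambda(Z_{k,j})$.

*Step 1: one direction.* Put $t=(r\cos(\theta-\phi)-x_0\cdot e_\phi)/\rho$ and $\Phi=\arccos t$, so that $U_k(t)=\sin((k+1)\Phi)/\sin\Phi$. Then $\Lambda(U_{k,\phi})$ is a sum of boundedly many terms
$$(k+1)^l\int A(\theta)e^{\pm i(k+1)\Phi}\,d\theta,\qquad l\le m,$$
with $A$ and $\Phi$ uniformly smooth. Where $t_\theta=0$ we have $|t_{\theta\theta}|=r/\rho$. By compactness, $|\Phi_\theta|+|\Phi_{\theta\theta}|\ge c$. Van der Corput's lemma [18, Chapter VIII] bounds each integral by $Ck^{-1/2}$, so
$$\sup_{\phi\in\mathbb R}|\Lambda(U_{k,\phi})|\le Ck^{m-1/2}. \tag{3.6}$$

*Step 2: extreme indices.* For complex $|t|\le\frac12$ we have $|U_k(t)|\le Ce^{k|t|}$, because $|t\pm\sqrt{t^2-1}|\le e^{|t|}$. Hence $|U_k^{(m)}(t)|\le Ce^{k/4}$ for $|t|\le\frac15$. This gives $|\Lambda(U_{k,\phi})|\le Ce^{k/4}$ for $|\operatorname{Im}\phi|\le1$. Shifting the contour in the formula for the Fourier coefficients in (2.5), we obtain
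$$|\Lambda_j|\le Ck^{1/2}e^{-k/4}\qquad\text{if }|k-2j|\ge k/2. \tag{3.7}$$

*Step 3: rank.* Let $P=\lfloor k/4\rfloor$ and consider the Hankel matrices
$$X=(v_{k,p+q}),\qquad Y=(\Lambda_{p+q}),\qquad 0\le p\le P,\quad 0\le q\le k-P .$$
By (2.6), $X$ has rank at most $n$. Its Frobenius norm is at most $(P+1)^{1/2}\|v_k\|$, so its trace norm is at most $n^{1/2}(P+1)^{1/2}\|v_k\|$. The operator norm of $Y$ is at most $\sup_\phi|\sum_j\Lambda_je^{ij\phi}|$, which is $O(k^m)$ by (2.5) and (3.6). Therefore
$$\frac1{P+1}\Big|\sum_{p,q}X_{pq}Y_{pq}\Big|\le Cn^{1/2}k^{m-1/2}\|v_k\| .$$
Each index $j=p+q$ occurs at most $P+1$ times, and exactly $P+1$ times if $P\le j\le k-P$. All other indices are covered by (3.7). Thus the normalized sum differs from $\Lambda(v_k)=\sum_jv_{k,j}\Lambda_j$ by at most $Cke^{-k/4}\|v_k\|$. This proves (3.5).

*Step 4: conclusion.* Let $N=J^4n$ with $J$ a large integer, and suppose that $\|g-v\|\le N^{1/2-m}$. Then $\|v\|\le C$, and (3.4) gives $\|v-\Pi_{N'}v\|\le C(N')^{1/2-m}$ for $1\le N'\le N$. Cauchy–Schwarz on dyadic blocks yields
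$$\sum_{1\le k\le N}k^{m-1/2}\|v_k\|\le CN^{1/2}.$$
By (3.5), the function $V=T\Pi_Nv$ therefore satisfies
$$\sup_I|V^{(m)}|\le C(nN)^{1/2},\qquad\|Tg-V\|_{L^2(I)}\le CN^{1/2-m}.$$

Now measure distances in $L^2(R-h,R+h)$ to the polynomials of degree less than $m$. The function $Tg$ is a positive multiple of $G$, whose derivative of order $m-1$ jumps at $R$. By scaling, its distance is at least $ch^{m-1/2}$ for small $h$. By Taylor's formula, the distance of $V$ is at most $C(nN)^{1/2}h^{m+1/2}$. Hence
$$c\le C(Nh)^{1/2-m}+Ch(nN)^{1/2}.$$
For $h=J/N$ the right side is $C(J^{1/2-m}+J^{-1})$. This is a contradiction once $J$ exceeds a constant independent of $n$. ∎

#### 3.2.2. Upper bound

The matching construction discretizes a ridgelet representation in the sense of Candès [2].

**Lemma 3.5.** *For $\sigma\ge1$ and $\epsilon>0$,*
$$\inf_{w\in\mathcal N_n}\|(1-\eta)s-w\|_\sigma\le Cn^\epsilon\big(n^{1/2-m}+\sigma^{1/2}n^{-3}\big),$$
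*where the first term is absent if $m=\infty$.*

*Proof.* Smooth functions are covered by (2.1), so let $m<\infty$. At $R_1$ and at $R_2$, the two adjacent pieces of $\eta$ agree up to order $m$. Hence on $\overline\Omega$ the function $(1-\eta)s$ is the sum of a smooth function and two functions of the form
$$g(x)=a(x)(R^2-|x|^2)_+^{m+1},\qquad a\in C^\infty(\mathbb R^2). \tag{3.8}$$

The integral of $g$ over the line $x\cdot e_\phi=t$ equals
$$(R^2-t^2)_+^{m+3/2}\int_{-1}^1a\big(te_\phi+y\sqrt{R^2-t^2}\,e_\phi^\perp\big)(1-y^2)^{m+1}\,dy .$$
The last integral is even in the square root, so it is smooth in $(t,\phi)$ for $|t|\le R$. Separate the endpoints $t=\pm R$ by a partition of unity and take the Fourier transform in $t$. This gives
$$\widehat g(\rho e_\phi)=\sum_\pm e^{\mp iR\rho}A_\pm(\rho,\phi),\qquad|\partial_\rho^k\partial_\phi^lA_\pm|\le C_{kl}(1+\rho)^{-m-5/2-k}. \tag{3.9}$$

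Let $g=\sum_{j\ge0}g_j$ be a smooth radial Littlewood–Paley decomposition, and let $N=2^J$. The term $g_0$ is smooth, and (3.9) gives
$$\Big\|\sum_{j>J}g_j\Big\|_{H^k(\mathbb R^2)}\le CN^{k-m-3/2},\qquad k=0,1,2 .$$
By the trace inequality $\|v\|^2_{L^2(\partial\Omega)}\le C\|v\|_{L^2(\Omega)}\|v\|_{H^1(\Omega)}$, this tail is $O(N^{1/2-m}+\sigma^{1/2}N^{-m-1})$ in $\|\cdot\|_\sigma$.

For $j\ge1$, Fourier inversion in polar coordinates gives
$$g_j(x)=\sum_\pm\int_0^{2\pi}G_{j,\pm}\big(2^j(x\cdot e_\phi\mp R),\phi\big)\,d\phi .$$
The Fourier transforms of $G_{j,\pm}$ in the first variable are supported in $[\frac12,2]$. By (3.9), all their derivatives are bounded uniformly in $j$. On that interval the Fourier transform of $\tanh$ is $-i\pi/\sinh(\pi\rho/2)$, which does not vanish. Dividing by it, we get
$$g_j(x)=\sum_\pm\int_0^{2\pi}\!\!\int_{\mathbb R}c_{j,\pm}(b,\phi)\tanh\big(2^j(x\cdot e_\phi\mp R)-b\big)\,db\,d\phi,$$
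where the $c_{j,\pm}$ are smooth in $\phi$ and Schwartz in $b$, uniformly in $j$.

Let $j\le J$ and $x\in\overline\Omega$, and let $F$ be an $x$-derivative of the integrand of order at most $2$. Then $|\partial_b^k\partial_\phi^lF|\le C_{klp}N^{2+l}(1+|b|)^{-p}$ for all $k,l,p$. Apply the trapezoidal rule with $\lceil N^{1+\epsilon}\rceil$ angles, and with step $N^{-\epsilon}$ on $|b|\le N^\epsilon$. By Poisson summation, the error in $C^2(\overline\Omega)$ is $O(N^{-p})$ for every $p$.

Altogether this uses $O(N^{1+3\epsilon}\log N)$ neurons. Since $m+1\ge3$ and $\epsilon$ is arbitrary, taking real parts completes the proof. ∎

## 4. Error analysis

To include manufactured solutions, we consider sources
$$f=f_0-\gamma^\circ\Delta S,\qquad f_0\in C^\infty(\overline\Omega),\quad\gamma^\circ\in\mathbb R. \tag{4.1}$$
For a smooth source we take $\gamma^\circ=0$. Define
$$E_n(\gamma)=\inf_{w\in\mathcal N_n}\mathcal L_\sigma(w,\gamma)^{1/2}$$
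and
$$\alpha_n=\sigma^{1/2}n^{-2\lambda-1},\qquad\beta_n=n^{1/2-m},\qquad\delta_n=\sigma^{1/2}n^{-3},$$
with $\beta_n=0$ if $m=\infty$. Here $\alpha_n$ is the cost of the corner and $\beta_n$ is the cost of the cut-off. The remainder satisfies $\delta_n/\alpha_n=n^{2\lambda-2}\to0$.

**Theorem 4.1.** *Let $f$ be as in (4.1) and $\epsilon>0$. For all $n\ge1$, $1\le\sigma\le n^{4\lambda+2}$ and $\gamma\in\mathbb R$,*
$$c\big(\alpha_n|\gamma-\gamma^*|+\beta_n|\gamma-\gamma^\circ|\big)-C\delta_n\;\le\;E_n(\gamma)\;\le\;Cn^\epsilon\big(\alpha_n|\gamma-\gamma^*|+\beta_n|\gamma-\gamma^\circ|+\delta_n\big),$$
*with constants independent of $n$, $\sigma$ and $\gamma$.*

*Proof.* Replacing $(f,\gamma,\gamma^*)$ by $(f_0,\gamma-\gamma^\circ,\gamma^*-\gamma^\circ)$ leaves the loss unchanged. We may thus assume $\gamma^\circ=0$.

For the lower bound, multiply the estimate of Lemma 3.1 by $\alpha_n\le1$. This gives
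$$\alpha_n|\gamma-\gamma^*|\le C(E_n(\gamma)+\delta_n).$$
Next choose a polynomial $p$ of degree at most $n$ with $\|f-p\|_{L^2(\Omega)}\le Cn^{-3}$. For $w\in\mathcal N_n$ we have $\Delta w+p\in\mathcal R_{2n+1}$. If $\gamma\ne0$ and $m<\infty$, apply Lemma 3.4 to $v=-(\Delta w+p)/\gamma$. This gives
$$\beta_n|\gamma|\le C(E_n(\gamma)+n^{-3}),$$
which is trivial in the remaining cases. Adding the two estimates proves the lower bound.

For the upper bound, share the neurons equally among the finitely many terms in (1.3) and (2.3), with $k=8$. Bounded values of $n$ are covered by $w=0$. Up to a factor $Cn^\epsilon$, the errors in $\|\cdot\|_\sigma$ are as follows.

- The first term of (1.3) costs $\alpha_n|\gamma-\gamma^*|$, by Lemma 3.3 with $\nu=\lambda$.
- The second costs $|\gamma|(\beta_n+\delta_n)$, by Lemma 3.5.
- The third costs $\delta_n$, by (2.1) and Lemma 3.3 with $\nu=1$.

Finally, $|\gamma|\delta_n\le\alpha_n|\gamma-\gamma^*|+|\gamma^*|\delta_n$. ∎

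The loss thus draws $\gamma$ towards $\gamma^*$ with strength $\alpha_n$, and towards $\gamma^\circ$ with strength $\beta_n$. Comparing the two gives the main result.

**Theorem 4.2.** *Let $f$ be as in (4.1), and let $\sigma=\sigma_0n^\kappa$ with $\sigma_0>0$ and $0\le\kappa\le4\lambda+2$. Put*
$$d=2\lambda+\frac32-m-\frac\kappa2 .$$
*For every $\epsilon>0$, every sequence of near-minimizers has the following properties.*

*(i) If $d>0$, then $|\widehat\gamma_n-\gamma^\circ|\le Cn^{-d+\epsilon}$. In particular, $\widehat\gamma_n\to0$ for every $f\in C^\infty(\overline\Omega)$.*

*(ii) If $d<0$, then $|\widehat\gamma_n-\gamma^*|\le Cn^\epsilon(n^d+n^{2\lambda-2})$, where $n^d=0$ if $m=\infty$. In particular, $\widehat\gamma_n\to\gamma^*$.*

*(iii) If $\gamma^\circ=\gamma^*$, then $|\widehat\gamma_n-\gamma^*|\le Cn^{2\lambda-2+\epsilon}$ for every $d$.*

*Proof.* Changing $\sigma_0$ changes the loss by a bounded factor, so we may take $\sigma_0=1$. By (1.2),
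$$E_n(\widehat\gamma_n)\le C\big(\min\{E_n(\gamma^*),E_n(\gamma^\circ)\}+\delta_n\big).$$
Applying Theorem 4.1 to both sides gives
$$\alpha_n|\widehat\gamma_n-\gamma^*|+\beta_n|\widehat\gamma_n-\gamma^\circ|\le Cn^\epsilon\big(|\gamma^*-\gamma^\circ|\min\{\alpha_n,\beta_n\}+\delta_n\big).$$
We have $\beta_n/\alpha_n=n^d$ and $\delta_n/\alpha_n=n^{2\lambda-2}\le1$. Division by $\beta_n$ gives (i). Division by $\alpha_n$ gives (ii) and (iii). ∎

**Remark 4.1.** For a fixed penalty, a cut-off of order $2$ has $d=2\lambda-\frac12>0$ at every re-entrant angle. Order $3$ is consistent if $\omega>4\pi/3$ and inconsistent if $\omega<4\pi/3$. Every order $m\ge4$ is consistent. The algorithm of [8] increases the penalty only after $\gamma$ has been frozen, so that increase does not affect the coefficient.

**Remark 4.2.** The theorem also applies to the Monte Carlo loss with a box constraint on the parameters. For fixed $n$, a large enough box contains a pair whose loss is within $n^{-6}/2$ of the infimum. On that box the empirical loss converges uniformly, almost surely. With enough samples, its minimizers therefore satisfy (1.2) with probability as close to one as desired. We give no bound on the size of the box, and Lemma 2.1 uses very large output weights.

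**Remark 4.3.** In [8] the factor may be either trained or computed from the extraction formula
$$\gamma^*=\frac1\pi\int_\Omega\big(f\eta s_-+u^*\Delta(\eta s_-)\big)\,dx,\qquad s_-=r^{-\lambda}\sin\lambda\theta .$$
The two options are not equivalent. The function $\Delta(\eta s_-)$ is bounded, and (2.2) and (2.4) give $\|w+\gamma S-u^*\|_{L^2(\Omega)}\le C\mathcal L_\sigma(w,\gamma)^{1/2}$ for $\sigma\ge1$. Replacing $u^*$ by $w+\gamma S$ in the formula, as in [1], thus gives an error $O(\mathcal L_\sigma^{1/2})$ for every cut-off and every architecture.

Lemma 3.1 has no analogue with polynomial constants for deeper networks. This follows from the next result, which is in the spirit of the $H^1$ rates for ReLU networks in [12].

**Proposition 4.3.** *Let $\mathcal D_n$ be the set of tanh networks with two hidden layers of at most $n$ neurons each, and let $f$ be as in (4.1). For every $\gamma\in\mathbb R$ and $A>0$ there is a constant $C$ such that*
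$$\inf_{w\in\mathcal D_n}\mathcal L_\sigma(w,\gamma)\le C\sigma n^{-A},\qquad\sigma\ge1 .$$

*Proof.* Again assume $\gamma^\circ=0$, and fix $\epsilon>0$. It suffices to approximate each term in (1.3) and (2.3) to accuracy $O(\sigma^{1/2}h)$ in $\|\cdot\|_\sigma$ with width $O(h^{-3\epsilon})$.

In the limit, a first layer of $(N+1)^2$ neurons produces all polynomials of degree at most $N$. For such real polynomials $p,q$, two neurons of the second layer produce in the limit
$$p\tanh'(q)=\partial_t\tanh(q+tp)|_{t=0}.$$
Hence they also produce $p$ and $pe^q=\lim_{b\to\infty}\frac14e^bp\tanh'(\frac{q-b}2)$.

*Smooth terms.* Take $k$ large in (2.3). The smooth terms and $u_k$ are then within $O(h)$ in $C^2$ of polynomials of degree $O(h^{-\epsilon})$.

*Corner terms.* The proof of Lemma 3.3 reduces these to $O(\log^2(1/h))$ kernels $(z+it)^{-1}$ with $t\ge h$, each needed to accuracy $h^2$ in $C^2$. With $q=|z+it|^2\in[ch^2,C]$,
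$$(z+it)^{-1}=\overline{(z+it)}\int_{\mathbb R}e^y\exp(-qe^y)\,dy .$$
The integrand is $q^{-1}\psi(y+\log q)$ with $\psi$ a Schwartz function. The trapezoidal rule with step $h^\epsilon$ on $|y|\le h^{-\epsilon}$ therefore has an error smaller than any power of $h$, together with two derivatives in $q$.

*Terms of the form (3.8).* Replace $a$ by a polynomial of degree $O(h^{-\epsilon})$. After multiplication by a smooth cut-off, $y_+^{m+1}$ has a Fourier transform that is a symbol of order $-m-2$. Its Littlewood–Paley pieces with $2^j>1/h$ thus sum to $O(h)$ in $C^2$. The Fourier transform of $\tanh'$ has no zeros. So each remaining piece is an integral of $\tanh'(2^jy-b)$ against a Schwartz function of $b$, uniformly in $j$. The same trapezoidal rule discretizes it with $O(h^{-2\epsilon})$ terms. Finally substitute $y=R^2-|x|^2$. ∎

## 5. Examples

The examples below are consequences of Section 4. No numerical experiments are reported.

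**Example 5.1.** Let $\Omega$ be the L-shaped domain, so that $\lambda=\frac23$, and let $f\equiv1$. Hopf's lemma and the maximum principle give $u^*\ge cs$ near the origin, so $\gamma^*>0$. Theorem 4.2 gives the following limits.

| Order of cut-off | Penalty | Limit of $\widehat\gamma_n$ | Distance to the limit |
|---|---|---|---|
| $2$ | fixed | $0$ | $O(n^{-5/6+\epsilon})$ |
| $2$ | $n^3$ | $\gamma^*$ | $O(n^{-2/3+\epsilon})$ |
| $3$ | fixed | $\gamma^*$ | $O(n^{-1/6+\epsilon})$ |
| $\ge4$ | fixed | $\gamma^*$ | $O(n^{-2/3+\epsilon})$ |

For order $2$ the critical growth of the penalty is $n^{5/3}$. In the first row, Theorem 4.1 gives
$$E_n(0)^2=n^{-14/3+o(1)},\qquad E_n(\gamma^*)^2=n^{-3+o(1)}.$$
Thus enrichment with the exact stress intensity factor leads to a larger optimal loss than no enrichment at all.

**Example 5.2.** Choose $w^*\in C^\infty(\overline\Omega)$ vanishing on $\partial\Omega$, choose a number $\gamma^*$, and set $f=-\Delta w^*-\gamma^*\Delta S$ with the cut-off used by the solver. Then $\gamma^\circ=\gamma^*$, and Theorem 4.2(iii) gives convergence for every cut-off. Now add the constant $1$ to $f$. The true factor changes, but $\gamma^\circ$ does not. If $d>0$, the trained coefficient keeps its old limit, which it reads from the term $\Delta S$ in the source.

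The boundary value tests in [8] all contain the solver's cut-off in the source. The only test there that does not is the eigenvalue problem [8, Example 5.5]. It reports the coefficient $1.82\times10^{-2}$ for the first eigenfunction, which is singular. This is of the same size as the value $8.71\times10^{-3}$ reported for the second eigenfunction, whose exact factor is zero. That experiment uses deep networks and a different loss, so it is suggestive but is not covered by our theorems.

## 6. Conclusions

For tanh networks with one hidden layer, the coefficient selected by the SEPINN loss is decided by a comparison between the corner and the cut-off. For smooth sources it converges to the stress intensity factor when $m+\kappa/2>2\pi/\omega+3/2$, and to zero when the inequality is reversed. The original cut-off with a fixed penalty lies on the wrong side at every re-entrant angle. A smoother cut-off, a suitably growing penalty or the extraction formula each removes the inconsistency.

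Several questions remain open. First, the borderline case $d=0$ requires estimates without the factor $n^\epsilon$. Second, our results concern near-minimizers with unrestricted weights, and do not describe a particular optimizer or a prescribed weight bound. Third, for deeper networks Proposition 4.3 shows that an algebraically small loss does not certify the coefficient, but it does not identify the limit for exact minimizers. Finally, the thresholds for mixed boundary conditions and for edge singularities in three dimensions remain to be found.

## References

[1] H. Blum and M. Dobrowolski, *On finite element methods for elliptic equations on domains with corners*, Computing 28 (1982), 53–63.

[2] E. J. Candès, *Harmonic analysis of neural networks*, Appl. Comput. Harmon. Anal. 6 (1999), 197–218.

[3] P. Destuynder and M. Djaoua, *Estimation de l'erreur sur le coefficient de la singularité de la solution d'un problème elliptique sur un ouvert avec coin*, RAIRO Anal. Numér. 14 (1980), 239–248.

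[4] A. Gopal and L. N. Trefethen, *Solving Laplace problems with corner singularities via rational functions*, SIAM J. Numer. Anal. 57 (2019), 2074–2094.

[5] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, SIAM, Philadelphia, 2011.

[6] G. Halász, *On the first and second main theorem in Turán's theory of power sums*, in Studies in Pure Mathematics, Birkhäuser, Basel, 1983, 259–269.

[7] M. Hintermüller and J. Ning, *Constrained neural parameterization for optimization in function spaces*, arXiv:2606.00855.

[8] T. Hu, B. Jin and Z. Zhou, *Solving Poisson problems in polygonal domains with singularity enriched physics informed neural networks*, arXiv:2308.16429.

[9] D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal. 130 (1995), 161–219.

[10] V. N. Konovalov, D. Leviatan and V. E. Maiorov, *Approximation by polynomials and ridge functions of classes of s-monotone radial functions*, J. Approx. Theory 152 (2008), 20–51.

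[11] B. F. Logan and L. A. Shepp, *Optimal reconstruction of a function from its projections*, Duke Math. J. 42 (1975), 645–659.

[12] C. Marcati, J. A. A. Opschoor, P. C. Petersen and C. Schwab, *Exponential ReLU neural network approximation rates for point and edge singularities*, arXiv:2010.12217.

[13] H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Comput. 8 (1996), 164–177.

[14] J. Müller and M. Zeinhofer, *Notes on exact boundary values in residual minimisation*, arXiv:2105.02550.

[15] A. J. P. de Oliveira, *Admissible singular enrichment for physics-informed neural networks*, arXiv:2612.42761.

[16] K. I. Oskolkov, *Linear and nonlinear methods of relief approximation*, Contemp. Math. Fundam. Directions 25 (2007), 126–148.

[17] M. Raissi, P. Perdikaris and G. E. Karniadakis, *Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations*, J. Comput. Phys. 378 (2019), 686–707.

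[18] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

[19] J. M. Taylor, D. Pardo and J. Muñoz-Matute, *Regularity-conforming neural networks (ReCoNNs) for solving partial differential equations*, arXiv:2405.14110.
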